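# HOW MANY BINS DOES KERNEL REGRESSION NEED UNDER RANDOM DESIGN?

Claude

*Autonomous unpublished manuscript*

**Summary**

Kneip and Engel proposed to recover the bias and variance of the local linear estimator from binned data, assuming a three times differentiable design density. We determine how many bins this goal requires. The regression function has Hölder smoothness $\beta>1$ on $[0,1]^d$ and is estimated at interior points. The unknown design density is bounded away from zero and infinity and has smoothness $\gamma\ge0$. Put $s=\min(\beta,1+\gamma)$.

With $L$ fixed bins, an estimator can be uniformly equivalent to the local polynomial estimator with rate-optimal bandwidth if and only if $L\gg n^{\beta d/(s(2\beta+d))}$. With randomly drawn bins the condition is $L\gg n^{d/(2s+d)}$. A corrected binned estimator attains both limits. Necessity holds for all estimators and all partitions into convex bins of bounded eccentricity chosen independently of the data. For $d=1$, $\beta=2$ and no smoothness of the design, the two limits are $n^{2/5}$ and $n^{1/3}$.

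*Key words and phrases:* kernel regression; binning; local polynomials; random grids; minimax lower bounds

*AMS Subject Classification:* Primary 62G08, Secondary 62C20

## 1 Introduction

Under random design the Gasser–Müller estimator has an inflated variance, and the Nadaraya–Watson estimator has a bias that depends on the design. Local linear fitting has neither defect (Fan, 1993; Ruppert and Wand, 1994). Kneip and Engel (1994) sought the same performance from bin averages. Their binned convolution estimator (BCE) applies Gasser–Müller weights of bandwidth $h$ to averages over bins of width $b$. Their Theorem 1 asserts the local linear bias and variance if the design density has three continuous derivatives, $nb/\log^4n\to\infty$ and $b/h\to0$. Its proof bounds the binning error by $O(b)$, and thus covers $b=o(h^2)$. We show in Section 2 that $b/h\to0$ is in fact not enough for the BCE.

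The closest related work concerns the accuracy of particular binned smoothers; see Härdle and Scott (1992), Fan and Marron (1994), Hall and Wand (1996) and Hall, Park and Turlach (1998). For smooth densities, the effects of rounding can largely be removed by Sheppard's corrections (Schneeweiss, Komlos and Ahmad, 2010). The unknown distribution inside a bin is also a recognized source of bias in econometrics (Manski and Tamer, 2002; Liu, 2026). To our knowledge, none of this work gives the number of bins that the best estimator needs when the design is unknown and may be rough.

This paper gives that number, in every dimension and for every smoothness $\beta>1$. We construct a corrected binned estimator (CBE) from the bin counts and bin averages. In the setting of Kneip and Engel, with $h\asymp n^{-1/5}$, the results are as follows.

- For a Lipschitz design density, the CBE has the local linear bias and variance under the single condition $b/h\to0$. Empty bins are allowed.
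- For a density that is only bounded away from zero and infinity, the CBE is equivalent to the local linear estimator with $L\gg n^{2/5}$ fixed bins. If the bin width and the origin are drawn at random, $L\gg n^{1/3}$ bins suffice.
- For equivalence uniformly over these classes, none of the three conditions can be weakened by another estimator or by intervals of unequal length.

Several tools are borrowed. Correcting both sides of the local normal equations for an error in the regressor is the approach of Delaigle, Fan and Carroll (2009). Their error is independent of the regressor, whereas a rounding error is a function of it. The coefficients of our correction are those of the iterated bootstrap (Hall and Martin, 1988), and repeated averaging over a cell is the B-spline device of Schoenberg (1946). The benefit of a random lattice is known from lattice point counting (Kendall, 1948) and numerical integration (Bakhvalov, 1962; Krieg and Novak, 2017). Our use of Parseval's identity follows Ullrich (2017). The lower bounds combine testing between mixtures (Tsybakov, 2009) with moment matching (Lepski, Nemirovski and Spokoiny, 1999).

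Section 2 fixes notation and examines the error caused by binning. Section 3 defines the CBE and gives its asymptotic properties. Section 4 shows that its demand for bins is minimal. The proofs are in the Appendix.

## 2 Local Polynomial Regression and Binning

Let $(X_i,Y_i)\in[0,1]^d\times\mathbb R$, $i=1,\dots,n$, be i.i.d., and let $f$ be the density of $X_i$. Write

$$Y_i=m(X_i)+\epsilon_i,\qquad \mathrm E(\epsilon_i\mid X_i)=0,\qquad \mathrm{Var}(\epsilon_i\mid X_i=u)=\sigma^2(u).$$

We estimate $m(x)$ for $x\in I=[1/4,3/4]^d$. For $t>0$, let $\|g\|_{(t)}$ be the largest of the supremum norms of the partial derivatives of $g$ up to order $\lceil t\rceil-1$ and the Hölder constants, with exponent $t-\lceil t\rceil+1$, of those of highest order. Let $\|g\|_{(0)}=\sup|g|$. We write $|\cdot|$ for Euclidean norm, operator norm and volume.

Fix $\beta>1$ and $p=\lceil\beta\rceil-1$. Let $P(t)=(t^\alpha)_{|\alpha|\le p}$ be the vector of monomials, with first entry 1, and let $e_1$ be the first unit vector. For a kernel $K$ put

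$$P_h(u)=P\Big(\frac{u-x}h\Big),\qquad \phi(u)=\frac1{h^d}K\Big(\frac{u-x}h\Big)P_h(u).$$

The equivalent kernel is $K^*=e_1^\top G^{-1}PK$, where $G=\int KPP^\top$. For $p=1$ and symmetric $K$ it equals $K$.

For a square matrix $S$, let $S^-=S^{-1}$ if the inverse exists and has norm at most $nh^d$, and let $S^-=0$ otherwise. This safeguard makes unconditional moments finite. The local polynomial estimator is

$$\hat m_{\rm LP}(x)=e_1^\top\Big(\frac1n\sum_i\phi(X_i)P_h(X_i)^\top\Big)^-\frac1n\sum_i\phi(X_i)Y_i.\tag{2.1}$$

For $d=1$, the BCE is $\sum_k\tilde Y_k\int_{B_k}K_h$, where $K_h(v)=h^{-1}K((v-x)/h)$ and $\tilde Y_k$ is the average response in $B_k=[(k-1)b,kb)$, $b=1/L$. Binning affects its bias in two ways. First, the design inside a bin need not be centred at the midpoint. Second, the weights do not reproduce linear functions.

The second effect is present even for uniform design. Take $f=1$, $m(u)=u$, $x=1/3$, the Epanechnikov kernel, $L\equiv1\pmod 3$ and $h/b$ an integer. Let $z(v)$ be the midpoint of the bin containing $v$, and let $\tilde B_j$ be the periodic Bernoulli polynomials. Then $v-z(v)=b\tilde B_1(v/b)$, and two integrations by parts give

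$$\int K_h(v)(v-z(v))\,dv=\frac{b^3}6\int\tilde B_3(v/b)\,dK_h'(v)=\frac{b^3}{2h^2}\tilde B_3(1/3)=\frac{b^3}{54h^2}.$$

Here we used that $K_h'$ jumps by $3/(2h^2)$ at $x\pm h$ and is linear over the whole number of periods in between. If empty bins contribute zero, as in the proof of Kneip and Engel, the bias is $-b^3/(54h^2)+O(e^{-nb})$. For $h\asymp n^{-1/5}$ and $b\asymp n^{-1/4}$ this is of larger order than $h^2$. The estimator therefore has to be changed if the whole range $b/h\to0$ is to be reached.

## 3 Corrected Binned Estimator

Let $\mathcal C=[-1/2,1/2)^d$. A *grid of size $b$* consists of the cubes

$$B_k=z_k+A\mathcal C,\qquad z_k=A(k+U),\qquad k\in\mathbb Z^d,$$

where $U\in\mathcal C$, $A=\ell\Omega$, $b/2\le\ell\le b$ and $\Omega$ is orthogonal. In the *random grid of size $b$*, $U$ is uniform on $\mathcal C$, $1/\ell$ is uniform on $[1/b,2/b]$, and $\Omega$ has the Haar distribution. These are independent of each other and of the sample. One grid is drawn and used for all $x$.

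Let $\gamma\ge0$ be the smoothness of the design, and fix any integer $r\ge p+\lceil\gamma\rceil$.

**Definition 1**

*Step 1:* Record the number $n_k$ of design points and the average response $\tilde Y_k$ in each bin $B_k$. Empty bins are ignored.

*Step 2:* Let $V_1,\dots,V_r$ be independent and uniform on $\mathcal C$. Put $W_0=0$, $W_j=V_1+\dots+V_j$ and $\tau_j=(-1)^j\binom{p+1}{j+1}$. With expectations over the $V_j$ only, define the weights

$$T(z)=\mathrm E\,\phi(z+AW_r),\qquad S(z)=\sum_{j=0}^p\tau_j\,\mathrm E\big[\phi(z+AW_r)P_h(z+AW_j)^\top\big].\tag{3.1}$$

*Step 3:* Set

$$\hat S=\frac1n\sum_kn_kS(z_k),\qquad\hat T=\frac1n\sum_kn_k\tilde Y_kT(z_k),\qquad\hat m(x)=e_1^\top\hat S^-\hat T.\tag{3.2}$$

After one pass through the data, each evaluation involves $O((h/b)^d)$ bins. For $d=p=r=1$ the weights are

$$T(z_k)=\frac1\ell\int_{B_k}\phi(v)\,dv,\qquad S(z_k)=\frac1\ell\int_{B_k}\phi(v)P_h(2z_k-v)^\top dv.$$

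Thus the first entry of $\ell T(z_k)$ is the BCE weight, and the correction is a reflection about the midpoint of the bin. Unlike the BCE, the CBE weights bins by their counts and inverts a small matrix.

**Assumptions.** For some fixed $M>1$:

(A1). $\|f\|_{(\gamma)}\le M$ and $f\ge1/M$ on $[0,1]^d$.

(A2). $\|m\|_{(\beta)}\le M$.

(A3). $\sigma^2(u)\le M$ for all $u$.

(A4). $K$ is a bounded probability density that vanishes outside the unit ball.

Let $\mathcal F$ be the class of distributions satisfying (A1)–(A3). For $\gamma=0$, the density need not be continuous anywhere. The cost of binning is measured by

$$\rho(b,h)=\begin{cases}b^{1+\gamma}&\text{for a fixed grid,}\\ b^{1+\gamma}(b/h)^{d/2}&\text{for the random grid.}\end{cases}\tag{3.3}$$

We write $\mathrm E_{\mathcal G}$ and $\mathrm{Var}_{\mathcal G}$ for moments given the grid. They are not conditional on the design points.

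**Theorem 1** *Assume (A1)–(A4), and let $h\to0$, $b/h\to0$ and $nh^d/\log n\to\infty$. There is a quantity $a\ge0$, determined by the grid and by $m,f,x,h$, such that*

$$\mathrm E\,a^2\le C\rho(b,h)^2$$

*uniformly over $\mathcal F$ and $x\in I$, and such that the following statements hold uniformly in the grid.*

*(a). Uniformly over $\mathcal F$ and $x\in I$,*

$$\mathrm E_{\mathcal G}\big(\hat m(x)-\hat m_{\rm LP}(x)\big)^2\le Ca^2+o\Big(h^{2\beta}+\frac1{nh^d}\Big).\tag{3.4}$$

*(b). Fix $x\in I$ and a distribution in $\mathcal F$. If $\beta$ is an integer, $m$ is $\beta$ times continuously differentiable near $x$, and $f$ and $\sigma^2$ are continuous at $x$, then*

$$\mathrm E_{\mathcal G}\hat m(x)-m(x)=h^\beta\sum_{|\alpha|=\beta}\frac{\partial^\alpha m(x)}{\alpha!}\int t^\alpha K^*(t)\,dt+o(h^\beta)+O\Big(a+\frac b{nh^d}\Big),\tag{3.5}$$

$$\mathrm{Var}_{\mathcal G}\,\hat m(x)=\frac{\sigma^2(x)\int(K^*)^2}{nh^df(x)}+o\Big(\frac1{nh^d}\Big).\tag{3.6}$$

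For $d=1$, $\beta=2$ and symmetric $K$, the leading terms are those of Kneip and Engel. If $b=o(h^2)$, the last remainder in (3.5) is negligible already for $\gamma=0$. If $f$ is Lipschitz and $h\ge n^{-1/2}$, it is negligible whenever $b/h\to0$. No lower bound on $nb$ is needed.

## 4 The Number of Bins

We now allow other partitions and arbitrary estimators. Fix $\kappa\ge2\sqrt d$.

**Assumptions**

(B1). The bins are finitely many disjoint, bounded, convex Borel sets covering $[0,1]^d$. A bin of diameter $D$ contains an open ball of radius $D/\kappa$.

(B2). The partition is either fixed, or random and independent of the sample. Its law depends neither on the unknown distribution nor on $x$.

(B3). For each $x$, the estimator $\tilde m(x)$ is a measurable function of the partition, the responses $Y_1,\dots,Y_n$, and the labels of the bins containing $X_1,\dots,X_n$.

Condition (B1) admits every partition into intervals when $d=1$. It also admits the cubes of any grid that meet $[0,1]^d$. Condition (B3) gives the estimator more than the counts and averages.

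With $s=\min(\beta,1+\gamma)$, define $\lambda$ and $L^*$ as follows.

| | $\lambda$ | $L^*$ |
|---|---|---|
| Fixed partitions | $s/\beta$ | $n^{\beta d/(s(2\beta+d))}$ |
| Random partitions | $(2s+d)/(2\beta+d)$ | $n^{d/(2s+d)}$ |

**Theorem 2** *Assume (A4), and let $\hat m_{\rm LP}$ use a bandwidth $h\asymp n^{-1/(2\beta+d)}$. Let $L=L_n$ be positive integers. Consider either fixed or random partitions with at most $L$ bins, and estimators, subject to (B1)–(B3).*

*(a). Partitions and estimators with*

$$\sup_{x\in I}\sup_{\mathcal F}\mathrm E\big(\tilde m(x)-\hat m_{\rm LP}(x)\big)^2=o\big(n^{-2\beta/(2\beta+d)}\big)\tag{4.1}$$

*exist if and only if $L/L^*\to\infty$.*

*(b). Partitions and estimators with*

$$\sup_{x\in I}\sup_{\mathcal F}\mathrm E\big(\tilde m(x)-m(x)\big)^2=O\big(n^{-2\beta/(2\beta+d)}\big)\tag{4.2}$$

*exist if and only if $\liminf L/L^*>0$.*

*Whenever they exist, one may take the CBE on a fixed grid or on the random grid, respectively.*

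For $d=1$ and $\beta=2$ the values of $L^*$ are:

| Design density | Fixed bins | Random bins |
|---|---|---|
| No smoothness | $n^{2/5}$ | $n^{1/3}$ |
| Hölder, $0<\gamma<1$ | $n^{2/(5+5\gamma)}$ | $n^{1/(3+2\gamma)}$ |
| Lipschitz or smoother | $n^{1/5}$ | $n^{1/5}$ |

Randomization saves a power of $n$ exactly when $\gamma<\beta-1$. A rough density can oscillate in step with a fixed grid and displace all bin averages in the same direction, but it cannot do so for most grids at once. For $\beta=2$, $\gamma=0$ and $d\ge4$, (4.1) requires more fixed bins than observations, whereas $L\gg n^{d/(d+2)}$ random bins suffice.

For grids we can also give the minimax rate when there are too few bins.

**Proposition 1** *Let $b\le n^{-\mu}$ for some fixed $\mu>0$. For any fixed grid of size $b$, and for the random grid of size $b$, with the corresponding value of $\lambda$,*

$$\inf_{\tilde m}\sup_{x\in I}\sup_{\mathcal F}\mathrm E\big(\tilde m(x)-m(x)\big)^2\asymp n^{-2\beta/(2\beta+d)}+b^{2\beta\lambda}$$

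*as $n\to\infty$. The infimum is over estimators satisfying (B3). Under (A4), the CBE with a suitable bandwidth attains this order.*

The lower bounds do not cover data-dependent partitions. Nor do they cover schemes that keep information on positions inside the bins, such as linear binning.

## Appendix

The constants $c,C>0$ may change from line to line. They depend only on $d,\beta,\gamma,M,K,r$ and, in the lower bounds, on $\kappa$ and $\mu$. Put $N=nh^d$ and $\mathbb B=\{u:|u-x|\le2h\}$. The symbol $\omega$ denotes a generic function, bounded on $(0,1]$, with $\omega(t)\to0$ as $t\to0$.

We repeatedly use the following fact. Let $F=h^{-d}F_0((\cdot-x)/h)$ with $F_0\in L_2$ fixed. Suppose that each value $\bar F(u)$ is either $F(u)$ or the mean of $F$ under a probability density bounded by $C\delta^{-d}$ and supported within distance $C\delta$ of $u$. Jensen's inequality and continuity of translation in $L_2$ give

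$$\|\bar F-F\|_2^2\le C\delta^{-d}\int_{|y|\le C\delta}\|F(\cdot+y)-F\|_2^2\,dy\le h^{-d}\omega(\delta/h)^2.\tag{A.1}$$

In Lemmas 1 and 2 we assume (A1)–(A4), $x\in I$, $h\le1/16$ and $b\le c_0h$, where $c_0$ is a small constant. Let $z(u)$ be the centre of the bin containing $u$. Let $q=P_h^\top\theta$ be the Taylor polynomial of $m$ at $x$ of degree $p$, so that $e_1^\top\theta=m(x)$. Define

$$\Psi(u)=T(z(u))q(u)-S(z(u))\theta,\qquad a=\Big|\int\Psi f\Big|.$$

The functions $T\circ z$, $S\circ z$ and $\Psi$ vanish outside $\mathbb B$, and the first two are bounded by $Ch^{-d}$. Since $\sum_j\tau_j=1$ and the derivatives of $q$ are bounded,

$$|\Psi|\le Cbh^{-d},\qquad|S\circ z-(T\circ z)P_h^\top|\le C(b/h)h^{-d}.\tag{A.2}$$

**Lemma 1** *For every grid of size $b$, $a\le Cb^{1+\gamma}$. For the random grid, $\mathrm Ea^2\le Cb^{2+2\gamma}(b/h)^d$.*

**Proof of Lemma 1**

*Two identities.* Let $V_0$ be one more independent uniform vector on $\mathcal C$. For $|\alpha|\le p$ put

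$$Z=-V_0-W_r,\qquad\Pi_\alpha=Z^\alpha-\sum_{j=0}^p\tau_j(Z+V_0+W_j)^\alpha.$$

Note that $\Pi_0=0$. Let $\dot W$ be $W_r$ modulo $\mathbb Z^d$. We claim that

$$\mathrm E(\Pi_\alpha\mid Z)=0,\qquad\mathrm E(Z^\nu\Pi_\alpha\mid\dot W)=0\quad\text{for }|\nu|<\gamma.\tag{A.3}$$

A mixed difference of order $p+1$ annihilates polynomials of degree at most $p$. Hence

$$\sum_{J\subset\{0,\dots,p\}}(-1)^{\#J}\Big(Z+\sum_{i\in J}V_i\Big)^\alpha=0.$$

Given $Z$, the vectors $V_0,\dots,V_r$ are exchangeable. Taking conditional expectations and collecting the sets $J$ of equal size proves the first identity.

For the second, $Z^\nu\Pi_\alpha$ is a polynomial in $V_0,\dots,V_r$ of degree at most $p+\lceil\gamma\rceil-1<r$. Each of its monomials omits one of the vectors $V_1,\dots,V_r$. Given all the other vectors, $\dot W$ is uniform on the torus, so the monomial is independent of $\dot W$. The conditional expectation therefore equals $\mathrm E(Z^\nu\Pi_\alpha)$, which is zero by the first identity.

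The map $(V_0,W_r)\mapsto(Z,\dot W)$ is injective and preserves volume, so $(Z,\dot W)$ has a density bounded by 1. Let $\zeta_\alpha(y,t)$ be this density multiplied by $\mathrm E(\Pi_\alpha\mid Z=y,\dot W=t)$. This function is bounded, is periodic in $t$, vanishes for $|y|>C$, and does not depend on the grid. By (A.3), almost everywhere,

$$\int_{\mathcal C}\zeta_\alpha(y,t)\,dt=0,\qquad\int y^\nu\zeta_\alpha(y,t)\,dy=0\quad\text{for }|\nu|<\gamma.\tag{A.4}$$

*A representation of $\int\Psi f$.* Fix the grid and expand $q(v+Ay)=\sum_\alpha q_\alpha(v)y^\alpha$. For $|\alpha|\ge1$, $q_\alpha$ is a linear combination of partial derivatives of $q$, with coefficients that depend only on $A$ and are bounded by $Cb$.

Put $v_k=z_k+AW_r$. The point $z_k-AV_0=v_k+AZ$ is uniform on $B_k$, and $z_k+AW_j=v_k+A(Z+V_0+W_j)$. By (3.1),

$$\int\Psi f=\sum_{1\le|\alpha|\le p}\mathrm E\Big[\Pi_\alpha\,\ell^d\sum_k\phi(v_k)q_\alpha(v_k)f(v_k+AZ)\Big].$$

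The sum over $k$ depends only on $(Z,\dot W)$. Writing the expectation as an integral and substituting $v=A(k+U+t)$ gives

$$\int\Psi f=\sum_{1\le|\alpha|\le p}\iint\phi(v)q_\alpha(v)\,\zeta_\alpha(y,A^{-1}v-U)\,f(v+Ay)\,dy\,dv.\tag{A.5}$$

Let $\tilde f(v,\eta)$ be $f(v+\eta)$ minus its Taylor terms at $v$ of order less than $\gamma$. Nothing is subtracted if $\gamma=0$. Then $|\tilde f(v,\eta)|\le Cb^\gamma$ for $|\eta|\le Cb$. By (A.4) we may replace $f(v+Ay)$ by $\tilde f(v,Ay)$ in (A.5). Since $\int|\phi|\le C$, this proves $a\le Cb^{1+\gamma}$.

*The random grid.* Let $\psi$ be a component of $\phi$ multiplied by a partial derivative of $q$. It does not depend on the grid, and $\|\psi\|_2^2\le Ch^{-d}$. It suffices to show that

$$\Xi=\iint\psi(v)\,\zeta_\alpha(y,A^{-1}v-U)\,\tilde f(v,Ay)\,dy\,dv$$

satisfies $\mathrm E\,\Xi^2\le Cb^{2\gamma+d}h^{-d}$. Put

$$\hat\zeta_k(y)=\int_{\mathcal C}\zeta_\alpha(y,t)e^{-2\pi ik\cdot t}dt,\qquad F_\eta(\xi)=\int\psi(v)\tilde f(v,\eta)e^{2\pi i\xi\cdot v}dv.$$

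By (A.4), $\hat\zeta_0=0$. Parseval's identity in $U$ and the Cauchy–Schwarz inequality give

$$\mathrm E(\Xi^2\mid A)=\sum_{k\ne0}\Big|\int\hat\zeta_k(y)F_{Ay}(A^{-\top}k)\,dy\Big|^2\le Cb^{-d}\sum_{k\ne0}\|\hat\zeta_k\|_2^2\int_{|\eta|\le Cb}|F_\eta(A^{-\top}k)|^2d\eta.$$

For $k\neq0$, the vector $A^{-\top}k=\ell^{-1}\Omega k$ has a rotation invariant law, and its length is uniform on $[|k|/b,2|k|/b]$. Its density is therefore at most $Cb^d$, uniformly in $k$. By Plancherel's theorem,

$$\mathrm E|F_\eta(A^{-\top}k)|^2\le Cb^d\|F_\eta\|_2^2\le Cb^{d+2\gamma}h^{-d}.$$

Since $\sum_k\|\hat\zeta_k\|_2^2=\int\!\int_{\mathcal C}\zeta_\alpha^2\le C$, the assertion follows. $\square$

Put $S_0=\int\phi P_h^\top f$. Then $S_0-G/M$ is positive semidefinite and $G$ is positive definite, so $|S_0^{-1}|\le C$. Define

$$w_0=e_1^\top S_0^{-1}\phi,\qquad w^*=e_1^\top G^{-1}\phi=h^{-d}K^*((\cdot-x)/h).$$

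**Lemma 2** *If $N$ exceeds a constant, then for every grid of size $b$*

$$\hat m(x)-m(x)=\frac1n\sum_iw_b(X_i)\epsilon_i+\int w_b(m-q)f+a'+\mathcal R.\tag{A.6}$$

*Given the grid, $w_b$ and $a'$ are not random, $w_b$ vanishes outside $\mathbb B$, and*

$$\|w_b-w_0\|_2\le h^{-d/2}\omega(b/h),\qquad|a'|\le Ca,$$

$$\mathrm E_{\mathcal G}\mathcal R^2\le C\,\frac{h^2+N^{-1}}N,\qquad|\mathrm E_{\mathcal G}\mathcal R|\le C\Big(\frac{h^\beta+a}{\sqrt N}+\frac bN+e^{-cN}\Big).$$

*The same holds for $\hat m_{\rm LP}$, with $b=a=0$ and weight $w_0$.*

**Proof of Lemma 2**

Fix the grid and put $\bar S=\mathrm E\hat S$. By (A.1) and (A.2),

$$\|T\circ z-\phi\|_2\le h^{-d/2}\omega(b/h),\qquad|\bar S-S_0|\le\omega(b/h).$$

For small $c_0$ it follows that $|\bar S^{-1}|\le C$, and $w_b=e_1^\top\bar S^{-1}\,T\circ z$ has the stated properties.

If a function $g$ vanishes outside $\mathbb B$ and $|g|\le th^{-d}$, expansion of the fourth power gives, for $N\ge1$,

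$$\mathrm E\Big|\frac1n\sum_ig(X_i)-\int gf\Big|^4\le Ct^4N^{-2}.\tag{A.7}$$

By Bernstein's inequality, $|\hat S-\bar S|\le1/(2|\bar S^{-1}|)$ outside an event of probability at most $Ce^{-cN}$. When this inequality holds and $N$ is large, $\hat S^-=\hat S^{-1}$ and $|\hat S^--\bar S^{-1}|\le C|\hat S-\bar S|$. In every case $|\hat S^-|\le N$. Hence

$$\mathrm E|\hat S^--\bar S^{-1}|^4\le CN^{-2},\qquad\mathrm P(\hat S^-=0)\le Ce^{-cN}.\tag{A.8}$$

We have $\hat T=\hat S\theta+\mathcal E+\mathcal D$, where

$$\mathcal E=\frac1n\sum_iT(z(X_i))\epsilon_i,\qquad\mathcal D=\frac1n\sum_i\big\{T(z(X_i))(m-q)(X_i)+\Psi(X_i)\big\}.$$

Thus (A.6) holds with $a'=e_1^\top\bar S^{-1}\int\Psi f$ and

$$\mathcal R=e_1^\top(\hat S^--\bar S^{-1})\mathcal E+e_1^\top\bar S^{-1}(\mathcal D-\mathrm E\mathcal D)+e_1^\top(\hat S^--\bar S^{-1})\mathcal D-m(x)\mathbf 1(\hat S^-=0).$$

The first two terms have mean zero. Let $N_x$ be the number of design points in $\mathbb B$. Then $\mathrm E(|\mathcal E|^2\mid X_1,\dots,X_n)\le CN_x/N^2$ and $\mathrm EN_x^2\le CN^2$. By (A.8), the first term has second moment at most $CN^{-2}$.

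Since $|m-q|\le Ch^\beta$ on $\mathbb B$, (A.2) and (A.7) give

$$|\mathrm E\mathcal D|\le Ch^\beta+a,\qquad(\mathrm E|\mathcal D-\mathrm E\mathcal D|^4)^{1/4}\le C(h^\beta+b)N^{-1/2}.$$

So the second term has second moment at most $Ch^2/N$. By (A.8), the last two terms have root mean square at most

$$C\{(h^\beta+a)N^{-1/2}+b/N+e^{-cN}\}.$$

As $a\le Cb\le Ch$, both bounds on $\mathcal R$ follow. For $\hat m_{\rm LP}$, replace $T\circ z$, $S\circ z$ and $\Psi$ by $\phi$, $\phi P_h^\top$ and 0. $\square$

**Proof of Theorem 1**

The bound on $a$ is Lemma 1. Subtracting the two expansions in Lemma 2 gives

$$\mathrm E_{\mathcal G}(\hat m(x)-\hat m_{\rm LP}(x))^2\le C\omega(b/h)^2(N^{-1}+h^{2\beta})+Ca^2+o(N^{-1}),$$

which is assertion (a).

Under the conditions of (b), $S_0\to f(x)G$, and hence $\|w_b-w^*/f(x)\|_2=o(h^{-d/2})$. Taylor's theorem shows that $\int w_b(m-q)f$ equals the leading term of (3.5) up to $o(h^\beta)$. Moreover $e^{-cN}=o(h^\beta)$, because $N/\log n\to\infty$ and eventually $h\ge n^{-1/d}$. This proves (3.5).

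The first term in (A.6) has variance $n^{-1}\int w_b^2\sigma^2f$, which equals the leading term of (3.6) up to $o(1/N)$. Since $\mathrm E_{\mathcal G}\mathcal R^2=o(1/N)$, (3.6) follows. $\square$

**Geometry of the bins**

For small $\delta>0$, call the cubes $Q_j=\delta(j+\mathcal C)$, $j\in\mathbb Z^d$, that lie in $[0,1]^d$ *blocks*. Put $\kappa_1=2\kappa\sqrt d$. A bin is *large* if its diameter is at least $\kappa_1\delta$. A block is *pure* if it lies in one large bin. Let $\Gamma$ be the union of the bins that are not large. With at most $L$ bins, $|\Gamma|\le CL\delta^d$. By Fubini's theorem there is, for each $h$, a nonrandom $x\in I$ with

$$\mathrm E|\Gamma\cap\mathbb B|\le CL\delta^dh^d.\tag{A.9}$$

Suppose $\kappa_1\delta\le1/16$. Then:

(G) For every $u\in[1/8,7/8]^d\setminus\Gamma$, the bin of $u$ contains a pure block lying entirely within distance $\kappa_1\delta$ of $u$.

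To see this, let $D$ be the diameter of the bin, and contract the ball from (B1) towards $u$ by the factor $\kappa_1\delta/D$. By convexity the image stays in the bin. It has radius $2\sqrt d\,\delta$ and lies within distance $\kappa_1\delta$ of $u$. It therefore contains the block that contains its centre.

In the rest of the proofs of the lower bounds, the errors are standard normal and independent of the design.

**Lemma 3** *Assume (B1)–(B3), with at most $L$ bins.*

*(a). $\sup_{x\in I}\sup_{\mathcal F}\mathrm E(\tilde m(x)-m(x))^2\ge cL^{-2\beta/d}$.*

*(b). Assume (A4) and $h\asymp n^{-1/(2\beta+d)}$. If $Lh^d$ is bounded along a subsequence, then (4.1) fails.*

**Proof of Lemma 3**

If $\delta\le cL^{-1/d}$ with $c$ small, $\Gamma$ covers at most half of $[3/8,5/8]^d$. By (G), at least $c\delta^{-d}$ pure blocks then lie in $[5/16,11/16]^d$.

For (a), take $\delta=cL^{-1/d}$. For every partition, the set of $x\in I$ whose $\delta/4$-neighbourhood lies in one bin has volume at least $c$. So some nonrandom $x\in I$ has this property with probability at least $c$.

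Choose a smooth function $g$, supported in $\{|t|<1/4\}$, with $g(0)=1$ and $g(t_0-t)=-g(t)$ for some $t_0$. Take $f=1$ and $m_\pm=\pm c\delta^\beta g((\cdot-x)/\delta)$. Both models belong to $\mathcal F$. When the neighbourhood lies in one bin, reflection shows that the data in (B3) have the same law under both. Since $m_+(x)-m_-(x)=2c\delta^\beta$, assertion (a) follows.

For (b), work along the subsequence and take $\delta=\eta h$ with a small constant $\eta>0$. Let $m=0$ and $f=1$. By Lemma 2, $\hat m_{\rm LP}(x)$ differs from $n^{-1}\sum_iw^*(X_i)Y_i$ by a term with second moment $o(1/N)$, uniformly in $x$.

Given the data in (B3), the $X_i$ are independent and uniform on the parts of their bins inside $[0,1]^d$. The expected conditional variance of $n^{-1}\sum_iw^*(X_i)Y_i$ is therefore at least

$$\frac1n\,\mathrm E\sum_{Q\text{ pure}}\frac1{2\delta^d}\int_Q\int_Q(w^*(u)-w^*(u'))^2\,du\,du'.$$

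For $Q\subset[5/16,11/16]^d$ and $h\le1/16$, the integral of the corresponding summand over $x\in I$ equals

$$\frac{\delta^d}{2h^d}\int_{\mathcal C}\int_{\mathcal C}\|K^*(\cdot+\eta(t-t'))-K^*\|_2^2\,dt\,dt'.$$

The double integral is positive, since $K^*$ has compact support and integral 1. For some $x\in I$, the expected conditional variance is thus at least a fixed multiple of $1/N$. No function of the data can approximate the sum with smaller mean squared error. This contradicts (4.1). $\square$

**A change of the regression function hidden by the design**

Fix $\mu>0$ and an integer $R\ge1$ with $(2R+2)\mu>1$. Let $x\in I$ and $\kappa_1\delta\le h\le1/16$.

Assign each point of $\mathbb B\setminus\Gamma$ to the pure block containing it, if there is one. Otherwise assign it to the first block, in a fixed enumeration, with the property in (G). Let $\mathcal J$ index the blocks that receive a point, and let $D_j$ consist of $Q_j$ and the points assigned to it. The sets $D_j$, $j\in\mathcal J$, are disjoint and cover $\mathbb B\setminus\Gamma$. Each lies in one bin, has diameter at most $C\delta$, and lies within distance $3h$ of $x$. In particular $\#\mathcal J\le C(h/\delta)^d$.

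The *refined data* consist of the partition and, for each $i$, the pair $(j,Y_i)$ if $X_i\in D_j$, or the pair $(X_i,Y_i)$ if $X_i$ lies in no $D_j$. They determine the data in (B3).

Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi(t)=1$ for $|t|\le1$ and $\chi(t)=0$ for $|t|\ge2$. Put

$$m_0(u)=u_1/4,\qquad m_1(u)=m_0(u)+\Delta\chi((u-x)/h).$$

By linear independence of the monomials, there are smooth functions $\psi_1,\dots,\psi_R$, compactly supported in the interior of $\mathcal C$, with

$$\int(t_1/4)^l\psi_k(t)\,dt=\mathbf 1(k=l),\qquad l=0,\dots,R.$$

For an array $\xi=(\xi_j)$, indexed by all blocks, with $\xi_j\in[-2,2]^R$, put

$$f_\xi(u)=1+c_2\delta^\gamma\sum_j\sum_{k=1}^R\xi_{jk}\psi_k(u/\delta-j).$$

The function $f_\xi-1$ integrates to zero on each block. For a small constant $c_2$, every $f_\xi$ is a density satisfying (A1). Both $m_0$ and $m_1$ satisfy (A2) if $\Delta/h^\beta$ is small. None of these functions depends on the partition.

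**Lemma 4** *There is $c_1>0$ such that the following holds for large $n$. Let the partition satisfy (B1) and (B2), and let $\rho$ be given by the first or second line of (3.3) according as the partition is fixed or random. Let $\bar w$ be a bounded function, determined by the partition and constant on each $D_j$. Suppose that $\delta\le n^{-\mu}$ and*

$$0<\Delta\le c_1\min\{h^\beta,\rho(\delta,h)\},\qquad n\Delta^2\,\mathrm E|\Gamma\cap\mathbb B|\le c_1,\qquad\mathrm E\int_{\Gamma\cap\mathbb B}|\bar w|\le c_1.\tag{A.10}$$

*Put $\vartheta(m,f)=m(x)-\int\bar w\,(m-m_0(x))f$. For every function $\hat\vartheta$ of the refined data there are a nonrandom $i\in\{0,1\}$ and a nonrandom $\xi$ such that, under $(m_i,f_\xi)$,*

$$\mathrm E\big(\hat\vartheta-\vartheta(m_i,f_\xi)\big)^2\ge\Delta^2/64.$$

**Proof of Lemma 4**

*Matching moments.* Fix the partition and an array $\xi$ with entries in $[-1,1]$. Put $y_j=m_0(\delta j)$. Define $\xi'_j=\xi_j$ for $j\notin\mathcal J$, and for $j\in\mathcal J$ and $1\le l\le R$ define

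$$\xi'_{jl}=\xi_{jl}+\frac1{c_2\delta^{\gamma+d+l}}\int_{D_j}\big\{(m_1-y_j)^l-(m_0-y_j)^l\big\}f_\xi.\tag{A.11}$$

On $D_j$ we have $|m_0-y_j|\le C\delta$ and $|m_1-m_0|\le\Delta\le\delta$. Hence

$$|\xi'_j-\xi_j|\le C\eta,\qquad\eta:=\Delta/\delta^{1+\gamma}\le c_1.\tag{A.12}$$

For small $c_1$, the entries of $\xi'$ lie in $[-2,2]$. The set $D_j$ contains $Q_j$ and meets no other block with index in $\mathcal J$. By the choice of the $\psi_k$,

$$\int_{D_j}(m_1-y_j)^lf_\xi=\int_{D_j}(m_0-y_j)^lf_{\xi'},\qquad l=0,\dots,R.\tag{A.13}$$

Outside $\bigcup_jD_j$ we have $f_\xi=f_{\xi'}$, and there $m_1-m_0$ vanishes except on $\Gamma\cap\mathbb B$. The cases $l=0,1$ of (A.13) give

$$\vartheta(m_1,f_\xi)-\vartheta(m_0,f_{\xi'})\ge\Delta\Big(1-M\int_{\Gamma\cap\mathbb B}|\bar w|\Big).\tag{A.14}$$

*Distance between the laws of the data.* We use the Hellinger distance $H$, with $H^2=\int(\sqrt{p_1}-\sqrt{p_0})^2$. It dominates total variation, and $H^2$ is subadditive over products. Let $\varphi$ be the standard normal density. In the two models, the refined observation $(j,y)$ has the densities

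$$p_1(j,y)=\int_{D_j}\varphi(y-m_1)f_\xi,\qquad p_0(j,y)=\int_{D_j}\varphi(y-m_0)f_{\xi'}.$$

Expand $\varphi$ about $y-y_j$ to order $R$. The polynomial terms cancel by (A.13), so for large $n$

$$|p_1-p_0|\le C\delta^{d+R+1}\sup_{|t|\le1}|\varphi^{(R+1)}(y-y_j-t)|,\qquad p_0\ge c\delta^d\inf_{|t|\le1}\varphi(y-y_j-t).$$

Thus $\int(p_1-p_0)^2/p_0\,dy\le C\delta^{d+2R+2}$, which bounds the contribution of $D_j$ to $H^2$. The set $\Gamma\cap\mathbb B$ contributes at most $C\Delta^2|\Gamma\cap\mathbb B|$, and the rest contributes nothing. For the whole refined sample,

$$H^2\le Cn\delta^{2R+2}+Cn\Delta^2|\Gamma\cap\mathbb B|.\tag{A.15}$$

The first term tends to zero by the choice of $R$.

Call the partition *good* if the right side of (A.14) is at least $\Delta/2$ and that of (A.15) is at most $1/100$. By (A.10) and Markov's inequality, it is good with probability at least $4/5$ when $c_1$ is small and $n$ is large.

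Let $\mathrm{err}_i(\xi)$ be the probability under $(m_i,f_\xi)$, given the partition, that $|\hat\vartheta-\vartheta(m_i,f_\xi)|\ge\Delta/4$. For a good partition, the two values of $\vartheta$ are at least $\Delta/2$ apart and the two laws are within $1/10$ in total variation. Therefore

$$\mathrm{err}_1(\xi)+\mathrm{err}_0(\xi')\ge9/10.\tag{A.16}$$

A fixed partition is good, and for it $\xi'$ is not random. Taking $\xi=0$ proves the lemma in this case.

*Random partitions.* Now $\xi'$ depends on the partition, so we average over $\xi$. Let the $\xi_j$ be i.i.d., independent of the partition, with density $g(t)=\prod_{k=1}^R\cos^2(\pi t_k/2)$ on $[-1,1]^R$. Extended by zero, $\sqrt g$ is Lipschitz.

Condition on the partition and on $(\xi_j)_{j\notin\mathcal J}$. By (A.11), each $\xi'_j$ with $j\in\mathcal J$ is then an affine function of $\xi_j$ alone. Since (A.12) holds on all of $[-1,1]^R$, the linear part of this function is within $C\eta$ of the identity, and its translation is at most $C\eta$.

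By change of variables, the square root of the density of $\xi'_j$ differs from $\sqrt g$ by at most $C\eta$, and both vanish outside $[-2,2]^R$. The squared Hellinger distance between the conditional laws of $\xi'$ and $\xi$ is therefore at most

$$C\,\#\mathcal J\,\eta^2\le C(h/\delta)^d\Delta^2\delta^{-2-2\gamma}\le Cc_1^2.$$

For small $c_1$, the laws of $\xi'$ and $\xi$ given the partition are thus within $1/10$ in total variation. By (A.16), the mean over $\xi$ of $\mathrm{err}_0(\xi)+\mathrm{err}_1(\xi)$ is at least $4/5$ for every good partition. Its mean over both $\xi$ and the partition is at least $16/25$. By Fubini's theorem, some nonrandom pair $(i,\xi)$ has unconditional error probability at least $1/4$. $\square$

**Proof of Proposition 1**

The definitions of $\rho$ and $\lambda$ give, for $0<b\le1$,

$$\rho(b,b^\lambda)\le b^{\lambda\beta},\quad\text{with equality if }s<\beta.\tag{A.17}$$

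Also $\lambda<1$ if $s<\beta$, and $\lambda=1$ if $s=\beta$.

For the upper bound take $h=C(n^{-1/(2\beta+d)}+b^\lambda)$, with $C\ge1$ so large that $b\le c_0h$. By Lemmas 1 and 2 and (A.17), the risk of the CBE is at most

$$C(N^{-1}+h^{2\beta}+\rho(b,h)^2)\le Ch^{2\beta}.$$

The lower bound $cn^{-2\beta/(2\beta+d)}$ is classical and holds even for unbinned data (Stone, 1980). To obtain it, take $f=1$ and compare $m_0$ with $m_1$ for $h=n^{-1/(2\beta+d)}$ and $\Delta=ch^\beta$. The two sample laws satisfy $H^2\le Cn\Delta^2h^d\le1/4$ for small $c$.

It remains to obtain the lower bound $cb^{2\beta\lambda}$. If $s=\beta$, it follows from Lemma 3(a), since at most $Cb^{-d}$ bins meet the unit cube. If $s<\beta$, take $\delta=b/(4\kappa)$, so that $\Gamma$ is empty. By (A.17), Lemma 4 applies with $h=\delta^\lambda$, $\Delta=c_1h^\beta$ and $\bar w=0$. As $\vartheta(m,f)=m(x)$, this gives the bound. $\square$

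**Proof of Theorem 2**

Put $b^*=(L^*)^{-1/d}$, so that $(b^*)^\lambda=n^{-1/(2\beta+d)}$. Fix $\mu>0$ with $b^*=o(n^{-\mu})$.

*Sufficiency.* For large $C$ and $L$, a grid of size $b=CL^{-1/d}$ has at most $L$ bins meeting the unit cube. If $L/L^*\to\infty$, then $b=o(b^*)$. Hence $b/h\to0$ and, by (A.17), $\rho(b,h)=o(h^\beta)$. Theorem 1(a) gives (4.1). If $\liminf L/L^*>0$, take $b$ to be a large constant multiple of $b^*$. Proposition 1 gives (4.2).

*Necessity for $s=\beta$.* Here $L^*\asymp h^{-d}$, and both assertions follow from Lemma 3.

*Necessity in (b) for $s<\beta$.* Suppose $L/L^*\to0$ along a subsequence. Fix $t>1$. In Lemma 4 take $\delta=tb^*$, $h=\delta^\lambda$, $\Delta=c_1h^\beta$ and $\bar w=0$, with $x$ chosen according to (A.9). Then

$$n\Delta^2\,\mathrm E|\Gamma\cap\mathbb B|\le Ct^{\lambda(2\beta+d)+d}L/L^*\to0,$$

so (A.10) eventually holds. The maximal risk is then at least $ct^{2\beta\lambda}n^{-2\beta/(2\beta+d)}$. Since $t$ is arbitrary, (4.2) fails.

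*Necessity in (a) for $s<\beta$.* Suppose that (4.1) holds and that $L/L^*$ is bounded along a subsequence. Let $h$ be the bandwidth of $\hat m_{\rm LP}$. Take $\delta=tb^*=o(h)$ and $\Delta=t'h^\beta$, and choose $x$ according to (A.9).

Let $\bar w$ equal the mean of $w^*$ over $Q_j$ on each $D_j$, and let it equal $w^*$ elsewhere. Since $|\bar w|\le Ch^{-d}$,

$$\mathrm E\int_{\Gamma\cap\mathbb B}|\bar w|\le Ct^dL/L^*.$$

A small constant $t$ secures the last condition in (A.10). By (A.17), a small constant $t'$ then secures the other two.

Consider any model $(m,f)=(m_i,f_\xi)$. The function $f-1$ is bounded and has integral zero on each block. Comparing $\phi P_h^\top$ with its block averages by (A.1) therefore gives $S_0\to G$. Applying (A.1) also to $w^*$, we obtain $\|w_0-\bar w\|_2=o(h^{-d/2})$, uniformly in $\xi$ and in the partition.

Moreover $m$ is affine on the support of $\phi$, so $m=q$ there. Lemma 2 and (4.1) now give, uniformly in $i$ and $\xi$,

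$$\mathrm E\Big(\tilde m(x)-m(x)-\frac1n\sum_k\bar w(X_k)\epsilon_k\Big)^2=o(h^{2\beta}).\tag{A.18}$$

The statistic

$$\hat\vartheta=\tilde m(x)-\frac1n\sum_k\bar w(X_k)\big(Y_k-m_0(x)\big)$$

is a function of the refined data. Its error $\hat\vartheta-\vartheta(m,f)$ is the variable in (A.18) minus the centred average of $\bar w(X_k)(m(X_k)-m_0(x))$. This average has variance at most $Ch^2/N=o(h^{2\beta})$, because $|m-m_0(x)|\le Ch$ on the support of $\bar w$. Hence $\mathrm E(\hat\vartheta-\vartheta)^2=o(\Delta^2)$ uniformly in $i$ and $\xi$, contradicting Lemma 4. $\square$
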